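\documentclass[10pt]{article}
\usepackage[margin=2.3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmax}{k_{\max}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

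\title{The worst-case cost of solving large Sylvester equations\\ with matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix-vector products are needed to solve a Sylvester equation $AX+XB=-fg^*$ with a right hand side of rank $r$, when only the norms and the separation of the coefficients are known. Let the separation be at least one, $\|A\|\le\kappa_A$, $\|B\|\le\kappa_B$, and let $\mu$ and $\kappa$ be the smaller and the larger of these two bounds. If $\mu$ exceeds an absolute constant and the residual tolerance satisfies $\eps\le\kappa^{-7}$, then the worst-case number of products with $A$ and $A^*$ is of exact order $r\kappa_A\mu^2\log^2(1/\eps)$, and likewise for $B$. The lower bound holds for randomized algorithms, even if the other coefficient is known completely. For $\kappa_A=\kappa_B$ the cost is thus of order $r\kappa^3\log^2(1/\eps)$, against $\kappa\log(1/\eps)$ for a linear system. For $\eps\ge\ee^{-\kappa/50}$ it remains of this order when both coefficients are stable, in contrast to stable Lyapunov equations. Given shifts that we construct from the pseudospectra, the inexact low-rank alternating directions implicit (ADI) iteration with a dynamic inner stopping criterion converges for every uniquely solvable Sylvester equation and attains the optimal order on both sides at once.
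\end{abstract}

\section{Introduction}
The subject of this work is the cost of solving the Sylvester equation
\begin{align}\label{sylv}
AX+XB=-fg^*
\end{align}
with large coefficients $A\in\R^{n\times n}$, $B\in\R^{m\times m}$ and thin factors $f\in\R^{n\times r}$, $g\in\R^{m\times r}$. Applications and algorithms are surveyed in~\cite{Sim16}.

A standard solver for \eqref{sylv} is the low-rank ADI iteration~\cite{BLT09,BK14}. Each of its steps contains one shifted linear system with $A$ and one with $B$, and for very large problems these are themselves solved iteratively. K\"urschner~\cite{Kue23}, extending the Lyapunov case~\cite{KF20}, showed how the inner tolerances can be relaxed. His stopping criterion couples the two systems, so that accuracy on one side can be exchanged for accuracy on the other. Its practical form rests on assumptions about the fields of values of the coefficients. As a next step he proposed to recycle Krylov subspaces across the shifted systems, which works well for Lyapunov equations~\cite{BPS23}. One question lies behind all of this: how much inner work does a Sylvester equation require on each of its two sides?

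We answer this question in the worst case for algorithms that access the coefficients through matrix-vector products. Scale \eqref{sylv} so that the separation of the coefficients is at least one. Let $\|A\|\le\kappa_A$, $\|B\|\le\kappa_B$, $\mu=\min(\kappa_A,\kappa_B)$ and $\kappa=\max(\kappa_A,\kappa_B)$. If $\mu$ exceeds an absolute constant and the relative residual tolerance satisfies $\eps\le\kappa^{-7}$, then the numbers of products with $A,A^*$ and with $B,B^*$ that are necessary and sufficient are
\begin{align}\label{main}
N_A=\Theta\big(r\kappa_A\,\mu^2\log^2(1/\eps)\big),\qquad N_B=\Theta\big(r\kappa_B\,\mu^2\log^2(1/\eps)\big).
\end{align}
The bound for $N_A$ is the product of $\mu^2\log(1/\eps)$ outer steps and $r\kappa_A\log(1/\eps)$ products per step. We construct shifts with which the inexact ADI iteration, using the criterion from~\cite{Kue23}, needs no more than this. No assumption on spectra or fields of values is required. The lower bound shows that the two factors do multiply, whatever information is reused between the inner systems, and that no amount of work on one side reduces the order of the work on the other. For $\kappa_A=\kappa_B$ and $\eps\ge\ee^{-\kappa/50}$ it persists for stable $A$ and $B$, whereas stable Lyapunov equations can be solved with $\cO(r\kappa\log(1/\eps))$ products.

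The closest earlier result concerns linear systems, which are the case $m=r=1$ of \eqref{sylv}. Derezi\'nski, Epperly and Meyer~\cite{DEM26} proved that they need $\Theta(\kappa\log(1/\eps))$ products with the matrix and its transpose, also for randomized algorithms; see~\cite{Sha26} for a shorter proof. We know of no stronger lower bound on the number of products for \eqref{sylv}. The convergence theory of low-rank solvers usually assumes disjoint fields of values~\cite{SD09,Bec11}, normal coefficients~\cite{BT17}, or a suitable dilation~\cite{CKS23}. Batakci and Wilber~\cite{BW26} study ADI iterations with unequal numbers of solves on the two sides, also in terms of spectra or fields of values.

Several of our tools are classical. We use Varah's relation between separation and smallest singular values~\cite{Var79} and Rosenblum's contour integral~\cite{Ros56}. Low-rank approximation by quadrature of such integrals appears in~\cite{Gra04}. The idea of stabilizing an iteration by reordering its parameters is familiar from the Chebyshev iteration~\cite{LF71}. Our lower bound hides a random orthogonal matrix, as in~\cite{DEM26}, and measures progress by a determinant, as was done for eigenvector problems in~\cite{SER18}.

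Section~\ref{sec:adi} fixes the cost model and collects basic properties. Section~\ref{sec:upper} constructs the shifts and proves the upper bounds. The lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open problems.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^*$ for the conjugate transpose, and $\Lambda(A)$ for the spectrum. A matrix is stable if its spectrum lies in the open left half plane. We abbreviate $A-xI$ to $A-x$. The $k$th unit vector is $e_k$, the Gaussian integers are $\Z[\ii]$, and $\otimes$ is the Kronecker product. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $\cO(\cdot)$ and $\Theta(\cdot)$ are absolute as well.

\section{The cost model and the inexact low-rank ADI iteration}\label{sec:adi}
\subsection{Problem class and cost}
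The separation of the coefficients in \eqref{sylv} is
\[
\sep(A,B):=\min_{Y\neq0}\|AY+YB\|_F/\|Y\|_F .
\]
For real $A,B$ it does not matter whether $Y$ ranges over real or complex matrices.

\begin{defin}[Problem class]
For $\kappa_A,\kappa_B\ge2$ and $r\ge1$, the class $\cS(\kappa_A,\kappa_B,r)$ consists of the real equations \eqref{sylv}, of arbitrary orders $n,m$, with
\[
\sep(A,B)\ge1,\qquad\|A\|\le\kappa_A,\qquad\|B\|\le\kappa_B,\qquad\|f\|\le1,\qquad\|g\|\le1 .
\]
We put $\mu:=\min(\kappa_A,\kappa_B)$ and $\kappa:=\max(\kappa_A,\kappa_B)$. A matrix $\tilde X$ is an $\eps$-solution if $\|A\tilde X+\tilde XB+fg^*\|\le\eps$.
\end{defin}
Every uniquely solvable equation belongs to such a class after scaling. If $fg^*\ne0$, one can arrange $\|f\|=\|g\|=\|fg^*\|=1$, so that $\eps$ is a relative tolerance. The map $Y\mapsto AY+YB$ has condition number at most $2\kappa$ in the Frobenius norm. The real part of a complex $\eps$-solution is again an $\eps$-solution.

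\begin{defin}[Budget]
An algorithm receives $f,g$ and the parameters $\kappa_A,\kappa_B,\eps$. It may multiply adaptively chosen real vectors by $A,A^*,B,B^*$, use random numbers, and carry out arbitrary exact computations on the results. It solves $\cS(\kappa_A,\kappa_B,r)$ with budget $(N_A,N_B)$ if, for each equation in the class, it uses at most $N_A$ products with $A$ or $A^*$ and at most $N_B$ products with $B$ or $B^*$, and returns an $\eps$-solution with probability at least $2/3$.
\end{defin}
A product with a complex vector counts twice. The model contains block, restarted, truncated and recycled Krylov methods, and ADI or rational Krylov methods with such inner solvers. It does not contain preconditioners that are built from the entries of the coefficient in question.

\subsection{Review of the iteration}
We use the form of the iteration given in~\cite{BK14,Kue23}. Let $\alpha_k,\beta_k$ be shifts, $\gamma_k:=-(\alpha_k+\beta_k)$, $w_0:=f$, $t_0:=g$ and $X_0:=0$. Step $k$ finds $z_k,y_k$ with inner residuals
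\[
r_k^A:=w_{k-1}-(A+\beta_k)z_k,\qquad r_k^B:=t_{k-1}-(B+\alpha_k)^*y_k
\]
and sets
\begin{align}\label{adi}
w_k=w_{k-1}+\gamma_kz_k,\qquad t_k=t_{k-1}+\overline{\gamma_k}y_k,\qquad X_k=X_{k-1}+\gamma_kz_ky_k^* .
\end{align}
With $\phi_k(x):=(x-\alpha_k)/(x+\beta_k)$ this gives
\begin{align}\label{wt}
w_k=\phi_k(A)w_{k-1}-\gamma_k(A+\beta_k)^{-1}r_k^A,\qquad
t_k=\phi_k(-B)^{-*}t_{k-1}-\overline{\gamma_k}(B+\alpha_k)^{-*}r_k^B .
\end{align}
Moreover $\gamma_k(Az_ky_k^*+z_ky_k^*B)=w_kt_k^*-w_{k-1}t_{k-1}^*-\gamma_kr_k^Ay_k^*-\gamma_kz_k(r_k^B)^*$. Summation yields the residual formula of~\cite{Kue23},
\begin{align}\label{gap}
AX_k+X_kB+fg^*=w_kt_k^*-\sum_{j=1}^k\gamma_j\big(r_j^Ay_j^*+z_j(r_j^B)^*\big).
\end{align}

As inner solver we take the Chebyshev iteration on the normal equations. If the singular values of $T$ lie in $[s_0,s_1]$ and $0<\delta<1$, it computes $z=T^*\pi(TT^*)w$ with $\|w-Tz\|\le\delta\|w\|$. Here $\pi$ is a polynomial of degree $\cO((s_1/s_0)\log(2/\delta))$ that depends only on $s_0,s_1,\delta$. The bound holds in the spectral norm for blocks $w$.

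Taking the adjoint of \eqref{sylv} exchanges the roles of the two sides, both in the equation and in the iteration. Until the end of Section~\ref{sec:upper} we therefore assume $\kappa_A=\mu$.

\subsection{Contours between the pseudospectra}
For $x\in\C$ let $\sigma_A(x)$ and $\sigma_B(x)$ be the smallest singular values of $A-x$ and $B+x$. Both functions are $1$-Lipschitz. Inserting a rank-one matrix of singular vectors into $AY+YB=(A-x)Y+Y(B+x)$ gives Varah's inequality~\cite{Var79}
\begin{align}\label{varah}
\sigma_A(x)+\sigma_B(x)\ge1 .
\end{align}
Put $h:=1/100$ and consider the square grid with vertices $h\Z[\ii]$. Let $\Omega_A$ be the union of the closed grid squares that meet $\{\sigma_A\le0.2\}$, and $\Omega_B$ the union of those that meet $\{\sigma_A\le0.7\}$. Let $\Gamma_A,\Gamma_B$ be their positively oriented boundaries. A square has diameter less than $0.015$, so
\begin{align}\label{levels}
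\sigma_A\le0.215\text{ on }\Omega_A,\qquad\sigma_A\le0.715\text{ on }\Omega_B,\qquad\sigma_A\ge0.2\text{ on }\Gamma_A,\qquad\sigma_A\ge0.7\text{ on }\Gamma_B .
\end{align}
By \eqref{varah}, both sets contain $\Lambda(A)$ in their interior and are disjoint from $\Lambda(-B)$. On both contours we have $\sigma_A,\sigma_B\ge0.2$. Since $\sigma_A(x)\ge|x|-\mu$, both sets lie in the disc $|x|\le\mu+1$, and the contours consist of $\cO(\mu^2)$ grid edges.

\begin{lemma}\label{lem:contour}
Every $Y\in\C^{n\times m}$ satisfies
\begin{align}\label{rosenblum}
Y=\frac1{2\pi\ii}\oint_{\Gamma_A}(x-A)^{-1}(AY+YB)(x+B)^{-1}\,dx,\qquad\|Y\|\le C\mu^2\|AY+YB\| .
\end{align}
If a rational function $\psi$ has no pole in $\Omega_A$, then $\|\psi(A)\|\le C\mu^2\max_{\Gamma_A}|\psi|$. If all its poles lie in the interior of $\Omega_B$ and $\psi(\infty)=1$, then $\|\psi(-B)\|\le1+C\mu^2\max_{\Gamma_B}|\psi|$.
\end{lemma}
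\begin{proof}
The integrand in \eqref{rosenblum} equals $(x-A)^{-1}Y-Y(x+B)^{-1}$, which proves the identity. Cauchy's formula gives
\[
\psi(A)=\frac1{2\pi\ii}\oint_{\Gamma_A}\psi(x)(x-A)^{-1}dx,\qquad
\psi(-B)=I-\frac1{2\pi\ii}\oint_{\Gamma_B}\psi(x)(x+B)^{-1}dx
\]
in the respective cases. The contours have length $\cO(\mu^2)$, and the resolvents on them have norm at most $5$.
\end{proof}

\section{Convergence and cost for arbitrary coefficients}\label{sec:upper}
The pseudospectra of $A$ and $-B$ may be interlaced in any way, so a single ADI step need not be contractive. We need a cycle of shifts that is contractive as a whole. Its partial products must also stay moderate, because they propagate the inner residuals in \eqref{wt}.

\subsection{The shift parameters}
Let $\cG$ be any set of grid vertices that contains all vertices with $\sigma_A\le0.4$ and none with $\sigma_A>0.6$. It is finite and nonempty. A \emph{cut edge} is a pair $e=(v,v')$ of adjacent vertices with $v\in\cG$ and $v'\notin\cG$. The number $D$ of cut edges satisfies $4\le D\le C\mu^2$. To each of them we assign the shifts
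\begin{align}\label{shifts}
\alpha=v,\qquad\beta=-v',\qquad\text{that is,}\qquad\phi_e(x)=\frac{x-v}{x-v'} .
\end{align}
At $v$ and $v'$ we have $0.39\le\sigma_A\le0.61$. Hence both points lie outside $\Omega_A$ and inside $\Omega_B$, at distance at least $0.09$ from the contours. With \eqref{varah} we also get
\begin{align}\label{shiftbounds}
|\alpha+\beta|=0.01,\qquad|\alpha|,|\beta|\le\mu+1,\qquad\|(A+\beta)^{-1}\|\le3,\qquad\|(B+\alpha)^{-1}\|\le3 .
\end{align}
Let $\Phi:=\prod_e\phi_e$ be the product over all cut edges.

\begin{lemma}[One cycle]\label{lem:cycle}
We have $\big|\log|\Phi|+2\pi\big|\le0.1$ on $\Gamma_A$ and $\big|\log|\Phi|\big|\le0.1$ on $\Gamma_B$.
\end{lemma}
\begin{proof}
Multiply $(x-v)/(x-v')$ over all $v\in\cG$ and all four neighbours $v'$ of $v$. The factors of edges inside $\cG$ cancel in pairs, and therefore
\begin{align}\label{Phi}
\log|\Phi(x)|=-\sum_{v\in\cG}L\Big(\frac{x-v}h\Big),\qquad L(x):=\log|1-x^{-4}| .
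\end{align}
The sum $\sum_{v\in\Z[\ii]}L(x-v)$ over the whole lattice is doubly periodic and harmonic off the lattice. At a lattice point, the pole of order four of one factor $1-(x-v)^{-4}$ cancels against simple zeros of the four neighbouring factors. So the sum extends to a periodic harmonic function on $\C$ and is constant. The constant is its mean over a unit square, that is, the integral of $L$ over the plane. By Jensen's formula the mean of $L$ on the circle $|x|=s$ is $4\max(\log(1/s),0)$. Hence
\begin{align}\label{twopi}
\sum_{v\in\Z[\ii]}L(x-v)=\int_0^14\log(1/s)\,2\pi s\,ds=2\pi .
\end{align}
Comparing each term with an integral over the unit square centred at $v$, we also find
\begin{align}\label{tail}
\sum_{v\in\Z[\ii],\ |x-v|\ge10}|L(x-v)|\le1.001\int_9^\infty\frac{2\pi s}{(s-1)^4}\,ds<0.1 .
\end{align}
By \eqref{levels}, points of $\Gamma_B$ have distance at least $10h$ from $\cG$, so \eqref{Phi} and \eqref{tail} give the second claim. Points of $\Gamma_A$ have distance at least $10h$ from all vertices outside $\cG$. There we complete the sum \eqref{Phi} to the whole lattice and use \eqref{twopi} and \eqref{tail}.
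\end{proof}

\begin{lemma}[Ordering of the shifts]\label{lem:order}
There are an absolute constant $C_0$ and an ordering of the cut edges with the following property. Repeat the shifts \eqref{shifts} cyclically in this order and put $\Phi_{j,k}:=\prod_{i=j+1}^k\phi_i$. Then, for all $0\le j\le k$,
\[
\|\Phi_{j,k}(A)\|\le G\theta_A^{k-j},\qquad\|\Phi_{j,k}(-B)^{-1}\|\le G\theta_B^{k-j},
\]
where $G:=\mu^{C_0}$, $\theta_A:=\ee^{-6.1/D}$ and $\theta_B:=\ee^{0.1/D}$. A uniformly random ordering has this property with probability at least $9/10$.
\end{lemma}
\begin{proof}
For $e=(v,v')$ let $l_e:=\log|\phi_e|$. On $\Gamma_A\cup\Gamma_B$ we have
\[
|l_e(x)|\le C(1+|x-v|)^{-1},\qquad|\nabla l_e(x)|\le C(1+|x-v|)^{-2}.
\]
Each vertex belongs to at most four cut edges, and all points involved lie in the disc of radius $\mu+1$. Thus
\begin{align}\label{sums}
\sum_el_e(x)^2\le C\log\mu,\qquad\sum_e|\nabla l_e(x)|\le C\log\mu\qquad(x\in\Gamma_A\cup\Gamma_B).
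\end{align}
Order the cut edges by independent times $\tau_e$ that are uniform on $[0,1]$. Fix a cut edge $e'$ and a grid vertex $x$ on one of the contours, and condition on $\tau_{e'}$. The sum of $l_e(x)$ over the edges with $\tau_e<\tau_{e'}$ is a sum of independent terms. Its mean $\tau_{e'}(\log|\Phi(x)|-l_{e'}(x))$ is $\cO(1)$ by Lemma~\ref{lem:cycle}. By Hoeffding's inequality and \eqref{sums}, it deviates from the mean by more than $s$ with probability at most $2\exp(-cs^2/\log\mu)$.

There are $\cO(\mu^4)$ pairs $(e',x)$. Taking for $s$ a sufficiently large multiple of $\log\mu$, we see that with probability at least $9/10$ all partial sums within one cycle are $\cO(\log\mu)$ at all vertices of the contours. The gradient bound in \eqref{sums} extends this to the whole contours. By periodicity,
\[
\log|\Phi_{j,k}(x)|=\frac{k-j}D\log|\Phi(x)|+\cO(\log\mu)\qquad(x\in\Gamma_A\cup\Gamma_B).
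\]
Now use Lemma~\ref{lem:cycle}, and apply Lemma~\ref{lem:contour} to $\psi=\Phi_{j,k}$ and to $\psi=1/\Phi_{j,k}$.
\end{proof}

\subsection{The inner stopping criterion and the total work}
The criterion in the next theorem is the one proposed in~\cite{Kue23}, with a safeguard factor that is polynomial in $\mu$.

\begin{theorem}[Convergence and cost of the inexact ADI iteration]\label{thm:adi}
Let \eqref{sylv} belong to $\cS(\kappa_A,\kappa_B,r)$ and let $0<\eps\le1/2$. Run the iteration \eqref{adi} with the shifts of Lemma~\ref{lem:order}, and stop as soon as $\|w_kt_k^*\|\le\eps/2$. Put
\[
\kmax:=\Big\lceil\frac D6\log\frac{8G^2}\eps\Big\rceil=\cO\big(\mu^2\log(\mu/\eps)\big),\qquad\hat\eps:=\frac\eps{4G\kmax},
\]
and assume that each step satisfies
\begin{align}\label{crit}
\|r_k^A\|\|t_{k-1}\|+\|r_k^B\|\|w_{k-1}\|+2\|r_k^A\|\|r_k^B\|\le\hat\eps .
\end{align}
Then the iteration stops after at most $\kmax$ steps with an $\eps$-solution. With Chebyshev inner iterations, \eqref{crit} is met at a total cost of $\cO(r\kappa_A\mu^2\log^2(\mu/\eps))$ products with $A,A^*$ and $\cO(r\kappa_B\mu^2\log^2(\mu/\eps))$ products with $B,B^*$.
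\end{theorem}
\begin{proof}
If step $k$ is carried out, then $\|w_{k-1}\|\|t_{k-1}\|>\eps/2$. So \eqref{crit} implies
\[
\|r_k^A\|\le\delta\|w_{k-1}\|,\qquad\|r_k^B\|\le\delta\|t_{k-1}\|,\qquad\delta:=1/(2G\kmax).
\]
Unroll \eqref{wt} and use Lemma~\ref{lem:order}, \eqref{shiftbounds} and $0.03/\theta_A\le1$. This gives
\[
\theta_A^{-k}\|w_k\|\le G+G\delta\sum_{j=0}^{k-1}\theta_A^{-j}\|w_j\| .
\]
By induction, $\|w_k\|\le2G\theta_A^k$ for all steps $k\le\kmax$. In the same way $\|t_k\|\le2G\theta_B^k$, and hence
\begin{align}\label{decay}
\|w_k\|\|t_k\|\le4G^2\ee^{-6k/D}.
\end{align}
The right hand side is at most $\eps/2$ for $k=\kmax$, so the iteration has stopped by then.

By \eqref{shiftbounds} we have $\|z_j\|\le3(\|w_{j-1}\|+\|r_j^A\|)$ and $\|y_j\|\le3(\|t_{j-1}\|+\|r_j^B\|)$. Each term of the sum in \eqref{gap} therefore has norm at most $0.03\hat\eps$. The whole sum has norm less than $\eps/2$, and the last iterate is an $\eps$-solution.

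By \eqref{decay}, relative inner residuals of size $\hat\eps/(16G^2)$ are sufficient for \eqref{crit}, and $\log(16G^2/\hat\eps)=\cO(\log(\mu/\eps))$. By \eqref{shiftbounds}, the singular values of the two shifted matrices lie in $[1/3,3\kappa_A]$ and $[1/3,3\kappa_B]$. One step thus costs $\cO(r\kappa_A\log(\mu/\eps))$ and $\cO(r\kappa_B\log(\mu/\eps))$ products on the two sides.
\end{proof}

\subsection{Computing the shifts and doing without them}
\begin{remark}[Cost of the shifts]\label{rem:shifts}
A set $\cG$ can be found with probability at least $9/10$ from $\cO(\mu^3\log(\mu n))$ products with $A,A^*$. Take a shifted Chebyshev polynomial $\chi$ of degree $\cO(\mu\log(\mu n))$ with $|\chi|\le1$ on $[0.36,(2\mu+1)^2]$ and $|\chi|\ge C\mu n$ on $[0,0.16]$. Let $\xi\in\C^n$ be a uniformly random unit vector. Accept a vertex $v$ with $|v|\le\mu+1$ if $\|\chi((A-v)^*(A-v))\xi\|>1$. A vertex with $\sigma_A(v)>0.6$ is never accepted. A vertex with $\sigma_A(v)\le0.4$ is rejected only if the component of $\xi$ along one fixed singular vector is at most $1/(C\mu n)$. This has probability at most $(C\mu)^{-2}$, and a union bound applies for large $C$. The cost is within the bound of Theorem~\ref{thm:adi} as long as $\log n=\cO(r\log^2(\mu/\eps))$.
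\end{remark}
Both the randomness and the dependence on $n$ can be avoided by storing more vectors.

\begin{theorem}[Dimension-free upper bound]\label{thm:upper}
For $0<\eps\le1/2$, a deterministic algorithm solves $\cS(\kappa_A,\kappa_B,r)$ with the budget
\[
N_A=\cO\big(r\kappa_A\mu^2\log^2(\kappa/\eps)\big),\qquad N_B=\cO\big(r\kappa_B\mu^2\log^2(\kappa/\eps)\big).
\]
\end{theorem}
\begin{proof}
Place $q_0$ Gauss--Legendre nodes on every grid edge in the disc $|x|\le\mu+1$. At each node $x$, apply the Chebyshev iteration with a tolerance $\delta$ to $(x-A)z=f$ and to $(x+B)^*y=g$. Use the polynomials designed for singular values in $[0.2,3\kappa_A]$ and $[0.2,3\kappa_B]$, whether or not these bounds hold at $x$. Let $U$ and $V$ be bases of the spans of the real and imaginary parts of all computed $z$ and $y$. Compute $AU$ and $B^*V$, and return the matrix $U\Xi V^*$ with the smallest residual norm. This minimization needs no further products.

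The singular value bounds do hold at the nodes on $\Gamma_A$. Further, $(x-A)^{-1}fg^*(x+B)^{-1}$ is analytic and bounded by $100$ within distance $0.1$ of the midpoint of any edge of $\Gamma_A$. Discretize \eqref{rosenblum} for $Y=X$ by the Gauss rules, insert the computed $z$ and $y$, and take the real part. The result has the form $U\Xi V^*$ and differs from $X$ by at most $C\mu^2(20^{-2q_0}+\delta)$. Its residual norm is at most $2\kappa$ times as large. So we may take $q_0$ and $\log(1/\delta)$ of order $\log(\kappa/\eps)$. There are $\cO(\mu^2q_0)$ nodes, which gives the stated budget.
\end{proof}

\section{Lower bounds for the inner work}\label{sec:lower}
We construct an equation in which the first block of $A$, together with $B$, turns the $r$ columns of $f$ into about $r\mu^2\log(1/\eps)$ numerically independent vectors. The second block of $A$ then applies the inverse of one unknown matrix, of condition number about $\kappa_A$, to all of them. We begin with the cost of the latter task.

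\subsection{Linear systems with many right hand sides}
\begin{lemma}\label{lem:block}
Let $1/2\le\rho<1$, $\lambda:=1-\rho$, $K,N\ge1$ and $d\ge N+1000N(K+2N)\lambda^{-4}$. Let $F\in\R^{d\times K}$ have orthonormal columns, let $W\in\R^{d\times d}$ be a Haar distributed orthogonal matrix, and put $H:=I-\rho W$. Suppose that a randomized algorithm uses at most $N$ products with $W$ or $W^*$ and, with probability at least $2/3$, returns $\tilde Z$ with $\|\tilde Z-H^{-1}F\|\le\eta$. Then
\[
N\ge\frac K{4\lambda}\log\frac\lambda{8\eta}.
\]
\end{lemma}
\begin{proof}
By fixing its random numbers we may assume that the algorithm is deterministic.

\emph{The history.} After $k$ products, $W$ is known on a subspace $\cD_k$, with orthogonal projector $P_k$. We may assume that there are exactly $N$ products, and that product $k$ is of one of two types. A forward product returns $v'=Wv$ for a unit vector $v\perp\cD_{k-1}$. A backward product returns $v=W^*v'$ for a unit vector $v'\perp W\cD_{k-1}$. In both cases $\cD_k=\cD_{k-1}+\spn(v)$.

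The first $k$ answers do not change if $W$ is multiplied from the left by an orthogonal matrix that fixes $W\cD_k$ pointwise. Given these answers, $W$ therefore acts as a Haar distributed isometry from $\cD_k^\perp$ to $(W\cD_k)^\perp$; compare~\cite[Theorem~3.1]{DEM26}. In particular, each answer is conditionally uniform on the unit sphere of a subspace of dimension at least $d-N$.

Let $\cK_k$ be spanned by the columns of $F$, by $\cD_{k-1}$ and $W\cD_{k-1}$, and by the $k$th query vector. Its dimension is at most $K+2N$. Put $\vartheta:=\lambda/10$, and call the history good if, for every $k$, the projection of the $k$th answer onto $\cK_k$ has norm at most $\vartheta\lambda$. By Markov's inequality the history fails to be good with probability at most
\[
\frac{N(K+2N)}{(d-N)\vartheta^2\lambda^2}\le\frac1{10}.
\]

\emph{The residual volume.} Put $\Pi_k:=(I-P_k)(I-\rho WP_k)^{-1}$, so that $\|\Pi_k\|\le1/\lambda$. Since $I-\rho WP_k=(I-P_k)+HP_k$, this is the projector onto $\cD_k^\perp$ along $H\cD_k$. Let $E_k:=\Pi_kF$ and $\vol E_k:=\det(E_k^*E_k)^{1/2}$. Then $\vol E_0=1$. We claim that on a good history
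\begin{align}\label{volstep}
\vol E_k\ge\rho^2\vol E_{k-1}.
\end{align}
Write $\Pi:=\Pi_{k-1}$. It maps $\cK_k$ into itself, because $\Pi x-x\in H\cD_{k-1}$. Let $\hat v:=\Pi Hv=v-\rho\Pi v'$. We shall see that $|v^*\Pi v'|\le\vartheta$, so $v^*\hat v\ne0$. The matrix $(I-\hat vv^*/(v^*\hat v))\Pi$ maps into $\cD_k^\perp$ and changes its argument by an element of $H\cD_k$. It therefore equals $\Pi_k$, and so
\[
E_k=(I-vv^*+yv^*)E_{k-1},\qquad y:=\frac{\rho(I-vv^*)\Pi v'}{1-\rho v^*\Pi v'} .
\]
By induction $E_{k-1}$ has rank $K$. Choose an orthonormal basis $\xi_1,\dots,\xi_K\in\cK_k$ of its range with $\xi_2,\dots,\xi_K\perp v$, and put $a:=v^*\xi_1$. The update fixes $\xi_2,\dots,\xi_K$, and hence
\begin{align}\label{ratio}
\vol E_k/\vol E_{k-1}=\dist\big(\xi_1-av+ay,\ \spn(\xi_2,\dots,\xi_K)\big).
\end{align}

For a backward product, $v$ is the answer and $\Pi v'\in\cK_k$. Thus $|a|\le\vartheta\lambda$, $|v^*\Pi v'|\le\vartheta$ and $\|y\|\le2/\lambda$. The distance in \eqref{ratio} is at least $1-3\vartheta\ge\rho^2$.

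For a forward product, $v\in\cK_k$ and $v'=v''+v'''$ with $v''\perp\cK_k$ and $\|v'''\|\le\vartheta\lambda$. We have $\Pi v''=v''$ and $\|\Pi v'''\|\le\vartheta$. It follows that $|v^*\Pi v'|\le\vartheta$ and $\|y-\rho v''\|\le4\vartheta$. The vector $\xi_1-av+a\rho v''$ is orthogonal to $\xi_2,\dots,\xi_K$. Its squared norm is
\[
1-a^2+a^2\rho^2\|v''\|^2\ge\rho^2\|v''\|^2\ge(\rho-\vartheta)^2 .
\]
The distance in \eqref{ratio} is thus at least $\rho-5\vartheta=\rho-\lambda/2\ge\rho^2$. This proves \eqref{volstep}. Consequently $\|E_N\|\ge\rho^{2N/K}$ on a good history.

\emph{Two indistinguishable matrices.} The orthogonal matrix $\hat W:=WP_N-W(I-P_N)$ produces the same history as $W$ and has the same conditional distribution. With $\hat H:=I-\rho\hat W$ we have
\[
H^{-1}F-\hat H^{-1}F=2\rho\hat H^{-1}W(I-P_N)H^{-1}F,\qquad E_N=\Pi_NH(I-P_N)H^{-1}F .
\]
As $\|H\|,\|\hat H\|\le2$, these identities give $\|H^{-1}F-\hat H^{-1}F\|\ge\lambda\|E_N\|/4$. Suppose that $\eta<\lambda\rho^{2N/K}/8$. On a good history the output is then accurate for at most one of $W$ and $\hat W$. The success probability is at most $1/2+1/10<2/3$, a contradiction. Hence $\eta\ge\lambda\rho^{2N/K}/8$, and the claim follows from $\log(1/\rho)\le2\lambda$.
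\end{proof}

\subsection{A hard Sylvester equation}\label{sec:hard}
Let $\mu\ge\mu_0$ with a sufficiently large absolute constant $\mu_0$, and let $0<\eps\le\kappa^{-7}$. Either of $\kappa_A,\kappa_B$ may now be the smaller one. Let $q$ be the smallest odd integer with $2^{-q}\le\eps$, and put
\[
\ell:=\lfloor\log_4\eps^{-1/14}\rfloor,\qquad\omega:=\kappa_A/4,\qquad\lambda:=100/\omega,\qquad\rho:=1-\lambda .
\]
Let $\cV:=\{v\in10\Z[\ii]:|v|\le\mu/10\}$, $\nu:=|\cV|$ and $K:=r\ell\nu$. Then $c\mu^2\le\nu\le\mu^2/2$, and
\begin{align}\label{K}
K\ge cr\mu^2\log(1/\eps).
\end{align}
The set $\cV$ is closed under conjugation. So there are a real normal matrix $\Delta$ with simple eigenvalues $\cV$ and a real vector $p$ whose coordinates in an orthonormal eigenbasis of $\Delta$ all equal $\nu^{-1/2}$. Let $J\in\R^{\ell\times\ell}$ be the nilpotent and $S\in\R^{q\times q}$ the cyclic shift $e_j\mapsto e_{j+1}$, and let $u:=e_1+e_q\in\R^q$. For an orthogonal $W\in\R^{d\times d}$ and $F\in\R^{d\times K}$ with orthonormal columns we define
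\[
A_1:=(\Delta\otimes I_\ell+I_\nu\otimes J)\otimes I_r,\qquad A_2:=\omega\big(S\otimes I_d-\rho\,uu^*\otimes W\big),\qquad f_1:=p\otimes e_1\otimes I_r,
\]
and
\begin{align}\label{hardA}
A:=\begin{bmatrix}A_1&0\\u\otimes F&A_2\end{bmatrix},\qquad f:=\begin{bmatrix}f_1\\0\end{bmatrix}.
\end{align}
Then $f^*f=I_r$ and $\|A\|\le\max(\mu/10+1,3\omega)+\sqrt2\le\kappa_A$. Because $uu^*$ has rank one, \emph{a product with $A$ or $A^*$ requires only one product with $W$ or $W^*$}. Finally we set
\[
\Sigma_0:=\{x\in\C:|x|\le\mu/8,\ \dist(x,\cV)\ge4\},\qquad\Sigma_1:=[-2\kappa_A,-\mu/8].
\]

\begin{lemma}\label{lem:resolvent}
For every orthogonal $W$ we have $\sigma_A\ge2$ on $\Sigma_0$. If $q\le\omega/2$, the same holds on $\Sigma_1$. Moreover, with $H=I-\rho W$,
\begin{align}\label{transfer}
\big\|\omega(u^*\otimes I)(A_2-x)^{-1}(u\otimes I)-H^{-1}\big\|\le\kappa_A^2\eps\qquad(x\in\Sigma_0).
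\end{align}
\end{lemma}
\begin{proof}
On $\Sigma_0\cup\Sigma_1$ we have $\dist(x,\cV)\ge4$, and so $\|(A_1-x)^{-1}\|\le1/3$. If also $\|(A_2-x)^{-1}\|\le1/3$, then $\|(A-x)^{-1}\|\le1/3+\sqrt2/9<1/2$. It remains to study $A_2$.

Put $\zeta:=x/\omega$ and $R:=(S-\zeta)^{-1}=(1-\zeta^q)^{-1}\sum_{j=0}^{q-1}\zeta^jS^{-j-1}$. From $u=(I+S^{-1})e_1$ we get
\[
b:=u^*Ru=\frac{1+2\zeta^{q-1}+\zeta^{q-2}}{1-\zeta^q}=1+\frac{\zeta^{q-2}(1+\zeta)^2}{1-\zeta^q}.
\]
Whenever $\rho|b|<1$, the Sherman--Morrison--Woodbury formula gives
\begin{align}
\omega(A_2-x)^{-1}&=R\otimes I+\rho\,(Ruu^*R)\otimes W(I-\rho bW)^{-1},\label{smw}\\
\omega(u^*\otimes I)(A_2-x)^{-1}(u\otimes I)&=b(I-\rho bW)^{-1}.\label{smw2}
\end{align}
Let $x\in\Sigma_0$. Then $|\zeta|\le1/2$, so $\|R\|\le2$ and $|b-1|\le11\cdot2^{-q}\le11\eps\le\lambda/2$. Thus $\|(I-\rho bW)^{-1}\|\le2/\lambda$, and \eqref{smw} yields
\[
\|(A_2-x)^{-1}\|\le(2+16/\lambda)/\omega=2/\omega+0.16\le1/3 .
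\]
Furthermore $b(I-\rho bW)^{-1}-H^{-1}=(b-1)(I-\rho bW)^{-1}H^{-1}$ has norm at most $22\eps/\lambda^2\le\kappa_A^2\eps$. With \eqref{smw2} this proves \eqref{transfer}.

Let $x\in\Sigma_1$, so that $\zeta=-s<0$. As $q$ is odd, $b=1-s^{q-2}(1-s)^2/(1+s^q)\in[0,1]$ and $\|R\|\le1/\sin(\pi/q)\le q/2$. Every eigenvalue $\xi$ of $S$ satisfies $|1+\xi|\le|\xi-\zeta|+|1-s|\le2|\xi-\zeta|$. Hence $\|Ru\|\le2$ and $\|u^*R\|\le2$. For $q\le\omega/2$, formula \eqref{smw} now gives $\|(A_2-x)^{-1}\|\le(q/2+4/\lambda)/\omega\le0.29$.
\end{proof}

To define the other coefficient, place the same number of equispaced points on each of the circles $|x-v|=4$, $v\in\cV$. Call these points $x_1,\dots,x_M$. They lie in $\Sigma_0$. Put
\begin{align}\label{hardB}
B:=-\diag(x_1,\dots,x_M)\otimes I_r,\qquad g:=M^{-1/2}[I_r,\dots,I_r]^* .
\end{align}
Then $g^*g=I_r$ and $\|B\|\le\mu/8$, and Lemma~\ref{lem:resolvent} gives $\sep(A,B)\ge2$.

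\begin{lemma}\label{lem:extract}
For sufficiently large $M$, independent of $W$, the solution of \eqref{sylv} with the data \eqref{hardA}, \eqref{hardB} has the form $X=\left[\begin{smallmatrix}Y\\X'\end{smallmatrix}\right]$. Here $Y\in\C^{K\times Mr}$ does not depend on $W$, its $K$th singular value is at least $4^{-\ell}\mu^{-2}$, and
\begin{align}\label{extract}
\|\omega(u^*\otimes I)X'+H^{-1}FY\|\le\kappa_A^2\eps .
\end{align}
\end{lemma}
\begin{proof}
The $j$th block column of $X$ is $M^{-1/2}(x_j-A)^{-1}f$. Its two parts are
\[
Y_j=M^{-1/2}(x_j-A_1)^{-1}f_1,\qquad X_j'=-(A_2-x_j)^{-1}(u\otimes I)FY_j .
\]
Since $\sum_j\|Y_j\|^2\le1/9$, inequality \eqref{extract} follows from \eqref{transfer}.

Write $\xi\in\C^K$ in the eigenbasis of $\Delta$, with blocks $\xi_{v,k}\in\C^r$ for $v\in\cV$ and $1\le k\le\ell$. Then
\[
\xi^*(x-A_1)^{-1}f_1=\nu^{-1/2}\sum_{v\in\cV}\sum_{k=1}^\ell\frac{\xi_{v,k}^*}{(x-v)^k}.
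\]
The disc $|x-v|\le4$ contains no pole other than $v$. By Parseval's identity, the mean of the squared norm of this function on the circle $|x-v|=4$ is at least $\nu^{-1}16^{-\ell}\sum_k\|\xi_{v,k}\|^2$. Averaging over the $\nu$ circles shows that $YY^*$ converges, as $M\to\infty$, to a matrix whose eigenvalues are at least $\nu^{-2}16^{-\ell}$. The claim follows because $\nu\le\mu^2/2$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $\mu_0,c>0$ such that the following holds for $\mu\ge\mu_0$ and $0<\eps\le\kappa^{-7}$. Every algorithm that solves $\cS(\kappa_A,\kappa_B,r)$ with budget $(N_A,N_B)$ has
\[
N_A\ge cr\kappa_A\mu^2\log^2(1/\eps),\qquad N_B\ge cr\kappa_B\mu^2\log^2(1/\eps).
\]
The first bound remains true if $B$ is given explicitly, and the second if $A$ is given explicitly. Moreover, the class contains an equation whose $\eps$-solutions all have rank at least $cr\mu^2\log(1/\eps)$.
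\end{theorem}
\begin{proof}
By symmetry it is enough to bound $N_A$. Use \eqref{hardA} and \eqref{hardB} with a Haar distributed $W$, where $d$ is as large as Lemma~\ref{lem:block} requires for $N=N_A$. To obtain real data, replace $(B,g)$ by
\begin{align}\label{double}
\left(\begin{bmatrix}B&0\\0&\overline B\end{bmatrix},\ \frac1{\sqrt2}\begin{bmatrix}g\\\overline g\end{bmatrix}\right).
\end{align}
A fixed unitary change of basis makes this pair real. Since $A$ and $f$ are real, the separation is unchanged and the solution is $2^{-1/2}[X,\overline X]$ before the change of basis. The resulting equation belongs to $\cS(\kappa_A,\kappa_B,r)$, and only $A$ depends on $W$. By the inequality in \eqref{rosenblum}, any $\eps$-solution of it provides a matrix $\tilde X$ of no larger rank with
\begin{align}\label{err}
\|\tilde X-X\|\le C\mu^2\eps .
\end{align}
We have $4^\ell\mu^4\eps\le\eps^{5/14}$. For large $\mu_0$ the error \eqref{err} is therefore smaller than the $K$th singular value of $Y$, and hence smaller than that of $X$. So $\tilde X$ has rank at least $K$, and \eqref{K} gives the last claim.

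Let $\tilde X'$ be the lower block of $\tilde X$, and let $Y^+$ be the pseudoinverse of $Y$. The matrix $\tilde Z:=-\omega(u^*\otimes I)\tilde X'Y^+$ can be formed without further products. Lemma~\ref{lem:extract} and \eqref{err} give
\[
\|\tilde Z-H^{-1}F\|\le4^\ell\mu^2\big(C\kappa_A\mu^2\eps+\kappa_A^2\eps\big)\le C4^\ell\kappa_A^5\eps=:\eta .
\]
We have thus obtained an algorithm as in Lemma~\ref{lem:block} with at most $N_A$ products. As $4^\ell\le\eps^{-1/14}$ and $\kappa_A^6\le\eps^{-6/7}$, we have $\lambda/(8\eta)\ge c\eps^{-1/14}$, which is at least $\eps^{-1/28}$ for large $\mu_0$. Therefore
\[
N_A\ge\frac K{112\lambda}\log(1/\eps).
\]
Inserting $\lambda=400/\kappa_A$ and \eqref{K} completes the proof.
\end{proof}

\subsection{Stable coefficients}
Low-rank ADI is usually applied with stable $A$ and $B$, and this is the standing assumption in~\cite{Kue23}. It does not make the worst case easier. To show this we use a theorem of Herrero~\cite{Her74}: \emph{a normal operator on a separable infinite-dimensional complex Hilbert space is a norm limit of nilpotent operators if its spectrum is connected and contains zero.}

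\begin{theorem}[Lower bound for stable coefficients]\label{thm:stable}
Let $\kappa_A=\kappa_B=\kappa\ge3\mu_0$ and $\ee^{-\kappa/50}\le\eps\le\kappa^{-7}$. Then the conclusions of Theorem~\ref{thm:lower} hold, with another absolute constant $c$, for the subclass of $\cS(\kappa,\kappa,r)$ in which $A$ and $B$ are stable.
\end{theorem}
\begin{proof}
Carry out the construction of Section~\ref{sec:hard} with both norm bounds equal to $a:=\kappa/3$. The assumption on $\eps$ gives $q\le\kappa/24=\omega/2$. By Lemma~\ref{lem:resolvent}, $\sigma_A\ge2$ on $\Sigma:=\Sigma_0\cup\Sigma_1$. This set is compact and connected and contains $-2a$.

Extend $B$ from \eqref{hardB} to a diagonal operator $B_0$ on $\cH:=\C^{Mr}\oplus\ell^2$ with spectrum $-\Sigma$, and extend $g$ and $X$ by zeros. Then $AX+XB_0=-fg^*$, and $\|AZ+ZB_0\|_F\ge2\|Z\|_F$ for all bounded $Z:\cH\to\C^n$. By Herrero's theorem there is a nilpotent operator $Q$, independent of $W$, such that $B_1:=2aI+Q$ satisfies
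\[
\|B_1-B_0\|\le\eps/\sqrt r .
\]
In particular $\|AZ+ZB_1\|_F\ge\|Z\|_F$.

The columns of $g,Q^*g,(Q^*)^2g,\dots$ span a finite-dimensional subspace that is invariant under $B_1^*$. Let $P$ be an isometry from a coordinate space onto it, and put $B_2:=P^*B_1P$ and $g_2:=P^*g$. Then $P^*B_1=B_2P^*$, and so
\[
(AZ+ZB_2)P^*=A(ZP^*)+(ZP^*)B_1
\]
for all matrices $Z$ of the appropriate size. Hence $\sep(A,B_2)\ge1$. Also $\Lambda(B_2)=\{2a\}$ and $g_2^*g_2=I_r$. Let $X_2$ solve $AX_2+X_2B_2=-fg_2^*$. Then $\|X_2\|_F\le\sqrt r$, and
\[
A(X_2P^*-X)+(X_2P^*-X)B_0=X_2P^*(B_0-B_1),\qquad\text{whence}\qquad\|X_2P^*-X\|\le\eps .
\]

Now put $\hat A:=-(A+\frac32aI)$ and $\hat B:=-(B_2-\frac32aI)$. Both matrices are stable and have norm at most $\kappa$. Their separation is at least one, and $\hat AX_2+X_2\hat B=-(-f)g_2^*$. Make this equation real as in \eqref{double}, which preserves stability. By \eqref{rosenblum} and the last display, any $\eps$-solution yields a matrix $\tilde X$ of no larger rank with $\|\tilde X-X\|\le Ca^2\eps$. This is \eqref{err}, and the rest of the proof of Theorem~\ref{thm:lower} applies unchanged.
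\end{proof}

\begin{remark}[Stable Lyapunov equations]\label{rem:lyap}
If $A$ is stable and $B=A^*$, then $\cO(r\kappa\log(\kappa/\eps))$ products suffice by the following standard argument. On the imaginary axis $\sigma_A=\sigma_B$, so $\sigma_A\ge1/2$ there by \eqref{varah}. The maximum principle for the resolvent extends this to the right half plane, and hence $\sigma_A(x)\ge1/4$ for $\operatorname{Re}x\ge-1/4$. Cauchy's formula then gives $\|\ee^{tA}\|\le C\kappa\ee^{-t/4}$ for $t\ge0$. Truncate $X=\int_0^\infty\ee^{tA}fg^*\ee^{tA^*}dt$ at $T=C\log(\kappa/\eps)$. Replace $\ee^{tA}$ by its Taylor polynomial of degree $\lceil8\kappa T\rceil$, whose error on $[0,T]$ is at most $2\ee^{-8\kappa T}$. For large $C$ the result is an $\eps$-solution.
\end{remark}

For $\eps\le\kappa^{-7}$, the quantities $\log(\kappa/\eps)$ and $\log(1/\eps)$ have the same order. Theorems~\ref{thm:adi}, \ref{thm:upper} and~\ref{thm:lower} therefore combine as follows.

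\begin{corollary}\label{cor:main}
For $\mu\ge\mu_0$ and $0<\eps\le\kappa^{-7}$, the smallest possible values of $N_A$ and $N_B$ for the class $\cS(\kappa_A,\kappa_B,r)$ are given by \eqref{main}, and one algorithm attains both orders. Given the shifts of Lemma~\ref{lem:order}, the inexact ADI iteration attains them too. Its bound $\cO(\mu^2\log(1/\eps))$ on the number of outer steps is of optimal order in the worst case, among all choices of shifts and even with exact inner solves.
\end{corollary}
The last statement holds because $X_k$ has rank at most $rk$.

\paragraph{Discussion and consequences}
Up to constant factors, the feasible budgets $(N_A,N_B)$ form a quadrant. Moving along the curve of admissible tolerances in \eqref{crit} can shift work between the two sides. In the worst case it cannot lower the order of either share, and solving the systems with $B$ directly does not lower the order of $N_A$. The same limit applies to subspace recycling and to every other way of reusing earlier products.

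Theorem~\ref{thm:stable} and Remark~\ref{rem:lyap} separate the two classical equations. Under the assumptions of that theorem, stable Sylvester equations are harder than stable Lyapunov equations by a factor of order at least $\kappa^2\log(1/\eps)$. The reason is that a stable Lyapunov equation always has its two pseudospectra separated by the imaginary axis. For a stable Sylvester equation, a separating contour may need a length of order $\kappa^2$.

\section{Conclusions and open problems}\label{sec:concl}
For sufficiently large $\mu$ and $\eps\le\kappa^{-7}$, we have determined the worst-case number of matrix-vector products on each side of a Sylvester equation up to absolute constants. We have also shown that the inexact low-rank ADI iteration converges for every uniquely solvable equation when its shifts are placed on a level curve of $\sigma_A$ and suitably ordered, and that it then has the optimal order of cost.

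These are worst-case statements in exact arithmetic. The hard coefficients are nonnormal, the constants have not been optimized, and we have not tested the shifts numerically. Our bounds do not determine the cost for tolerances larger than $\kappa^{-7}$, for stable coefficients with $\eps<\ee^{-\kappa/50}$, or for the subclass in which both coefficients are normal. It would also be of interest to treat generalized Sylvester equations with ill-conditioned mass matrices, and to adapt the grid in \eqref{shifts} to the local distance between the pseudospectra.

\begin{thebibliography}{99}
\bibitem{BW26} L.~Batakci and H.~Wilber. A fast iterative solver for lopsided Sylvester matrix equations. arXiv:2611.25245, 2026.
\bibitem{Bec11} B.~Beckermann. An error analysis for rational Galerkin projection applied to the Sylvester equation. \emph{SIAM J. Numer. Anal.}, 49, 2011.
\bibitem{BT17} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
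\bibitem{BK14} P.~Benner and P.~K\"urschner. Computing real low-rank solutions of Sylvester equations by the factored ADI method. \emph{Comput. Math. Appl.}, 67, 2014.
\bibitem{BLT09} P.~Benner, R.-C.~Li and N.~Truhar. On the ADI method for Sylvester equations. \emph{J. Comput. Appl. Math.}, 233, 2009.
\bibitem{BPS23} P.~Benner, D.~Palitta and J.~Saak. On an integrated Krylov-ADI solver for large-scale Lyapunov equations. \emph{Numer. Algorithms}, 92, 2023.
\bibitem{CKS23} R.~Clou\^atre, B.~Klippenstein and R.~M.~Slevinsky. Lifting Sylvester equations: singular value decay for non-normal coefficients. arXiv:2308.11533, 2023.
\bibitem{DEM26} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. In \emph{Proc. 39th Conference on Learning Theory}, 2026. arXiv:2602.04842.
\bibitem{Gra04} L.~Grasedyck. Existence of a low rank or $\mathcal H$-matrix approximant to the solution of a Sylvester equation. \emph{Numer. Linear Algebra Appl.}, 11, 2004.
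\bibitem{Her74} D.~A.~Herrero. Normal limits of nilpotent operators. \emph{Indiana Univ. Math. J.}, 23, 1974.
\bibitem{Kue23} P.~K\"urschner. Inexact linear solves in the low-rank ADI iteration for large Sylvester equations. arXiv:2312.02891, 2023.
\bibitem{KF20} P.~K\"urschner and M.~A.~Freitag. Inexact methods for the low rank solution to large scale Lyapunov equations. \emph{BIT}, 60, 2020.
\bibitem{LF71} V.~I.~Lebedev and S.~A.~Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. \emph{USSR Comput. Math. Math. Phys.}, 11, 1971.
\bibitem{Ros56} M.~Rosenblum. On the operator equation $BX-XA=Q$. \emph{Duke Math. J.}, 23, 1956.
\bibitem{Sha26} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{SER18} M.~Simchowitz, A.~El~Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proc. 50th ACM Symposium on Theory of Computing}, 2018.
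\bibitem{Sim16} V.~Simoncini. Computational methods for linear matrix equations. \emph{SIAM Rev.}, 58, 2016.
\bibitem{SD09} V.~Simoncini and V.~Druskin. Convergence analysis of projection methods for the numerical solution of large Lyapunov equations. \emph{SIAM J. Numer. Anal.}, 47, 2009.
\bibitem{Var79} J.~M.~Varah. On the separation of two matrices. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\end{thebibliography}

\end{document}
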